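\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage[onehalfspacing]{setspace}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\suc}{\operatorname{suc}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\Loss}{\operatorname{Loss}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\begin{document}

\begin{center}
\Large Shapley Values And Coalition Control\\
In Layered And Treelike Hierarchical Games
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
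\vspace{0.5cm}

\begin{abstract}
In the hierarchical games of Kraus and Lentner, shareholders steer a company
through a network of noisy majority votes and divide its profit by the Shapley
value. We ask how much control a coalition can have if it collects only a
fraction $s$ of the profit.

For layered hierarchies and for trees we determine the worst case up to constant
factors, uniformly in the depth and the number of players. It depends on the
coupling $\beta$ of a single vote. Layered hierarchies allow control of order $s$
for $\beta<1$, and almost full control for $\beta\geq1$. Trees have an additional
transition, at the inflection point of the noise density, and their three phases
are $s$, $s\log(1/s)$ and $1$.

The same orders give the worst relative loss in a Nash equilibrium when two such
companies play the prisoner's dilemma of Kraus and Lentner and their Shapley
values are at total variation distance at most $s$.
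\end{abstract}

\tableofcontents

\section{Introduction}

The Shapley value \cite{Shapley} has long served as a measure of voting power,
and power indices have been carried over to chains of companies that own each
other, see \cite{GO}, \cite{CL} or \cite{Stach}. Kraus and Lentner \cite{KL} give
it a second role. In their model, \emph{deciding players} send commands through a
graph of majority votes, each disturbed by a randomly voting free float, to
\emph{executive players} who play a game $G$. The payoff of an executive player
goes back to the deciding players according to the Shapley value of their
influence. So the same voting process determines both who decides and who is
paid.\\

In this article, we ask whether these two stay tied to each other: \emph{How much
can a coalition decide, if it collects only a small part of the payoff?} With two
deciding players, the case solved in \cite{KL}, the question does not arise,
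because control and payoff share coincide. With many players it governs
cooperation. Companies that pay out to the same owners in the same proportions
should act in their common interest \cite{HL}, but this is of little use if a
small remainder of other owners can determine the outcome.\\

In section \ref{sec:def} we recall the model. Apart from the weighted graph it has
one parameter, a coupling $\beta$ that grows as the free float shrinks. We treat
the Gaussian free float of \cite{KL} and its $\tanh$-approximation together. We
define $\zeta(s)$ as the supremum of the control of a coalition with Shapley value
at most $s$, over hierarchies of any size in a given class. Our main result is the
order of $\zeta(s)$ as $s\to0$, with constants depending only on $\beta$:
\begin{center}
\begin{tabular}{c||c|c|c}
 & $0<\beta\leq\beta_1$ & $\beta_1<\beta<1$ & $\beta\geq1$\\ \hline\hline
layered hierarchies & $s$ & $s$ & $1$\\ \hline
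trees & $s$ & $s\log(1/s)$ & $1$
\end{tabular}
\end{center}
Here $\beta_1$ is the inflection point of the noise density, which is
$\sqrt{2/\pi}$ in the Gaussian case. A layered hierarchy may have arbitrary edges
and weights between consecutive levels, and a tree may have its leaves at
arbitrary depths. For general acyclic graphs and $\beta<1$ the order of $\zeta$
remains open.\\

In section \ref{sec:span} we prove a Harnack inequality for $\beta<1$ and
hierarchies whose edges skip a bounded number of levels: the marginal
contributions of a player to any two coalitions differ by at most a constant
factor. Section \ref{sec:tree} treats trees. In section \ref{sec:strong} we show
that for $\beta\geq1$, including the critical point, layered hierarchies
approximate every normalized monotone constant-sum game. In section \ref{sec:pd}
we apply these results to Nash equilibria.\\

The closest earlier results are of two kinds. First, noise thresholds for majority
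networks go back to von Neumann \cite{vN}. Sharp ones are known for formulas
\cite{ES} and for random layered graphs \cite{MMP}, and $\beta<1$ is the
classical contraction condition for systems of automata \cite{V}. These results
decide whether a signal survives. For $\beta<1$ it decays exponentially with the
depth, and control is a \emph{quotient} of two such signals, about which decay
bounds say nothing. Our main tools for this quotient are a contraction that
persists after conditioning on the whole voting record (lemma \ref{lem:cond}) and
a backward random walk (lemma \ref{lem:walk}). Second, Kalai and Lifshitz
\cite{KaLi} compare the largest Shapley and Banzhaf values of balanced monotone
Boolean functions. In that generality only a logarithmic bound holds, and only in
one direction. For layered hierarchies with $\beta<1$ we obtain a constant factor
in both directions and for every player. To our knowledge, neither this
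comparison nor the transition at $\beta_1$ has been observed before.

\section{Definition Of The Worst-Case Control}\label{sec:def}

\subsection{The Voting Process}

\begin{definition}[Hierarchy]
A hierarchy $\HH$ is a finite acyclic directed graph with weights $f_{vp}>0$. Its
vertices without predecessors form the set $\Lambda$ of deciding players, and
$\sum_{v\in\pre(p)}f_{vp}=1$ for $p\notin\Lambda$. Until section \ref{sec:pd} we
fix one executive player $i\notin\Lambda$ and delete all vertices without a path
to $i$.

The \emph{level} $\ell(p)$ and the \emph{distance} $d(p)$ are the lengths of a
longest and of a shortest path from $\Lambda$ to $p$. The \emph{span} is the
maximum of $\ell(p)-\ell(v)$ over all edges $vp$. We call $\HH$ \emph{layered} if
its span is $1$, and a \emph{tree} if every vertex has exactly one path to $i$.
\end{definition}

Given commands $x\in\{\pm1\}^\Lambda$, put $\sigma_\lambda=x_\lambda$. The other
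vertices vote successively, using independent uniform variables
$\theta_p\in[-1,1]$:
\begin{equation}\label{eq:vote}
h_p=\beta\sum_{v\in\pre(p)}f_{vp}\sigma_v,\qquad
\sigma_p=\begin{cases}+1&\text{if }\theta_p\leq T(h_p),\\
-1&\text{otherwise.}\end{cases}
\end{equation}
The voting process of \cite[section 2.1]{KL}, with free float $D$ and noise
variance $\sigma_{\mathcal N}^2$, is the case
\[
\beta=\sqrt{\frac{2}{\pi\sigma_{\mathcal N}^2}}\cdot\frac{1-D}{D},\qquad
T(h)=\operatorname{erf}\Big(\frac{\sqrt\pi}{2}h\Big),
\]
and the approximation used there is $T=\tanh$. Note that our $\beta$ includes the
factor $(1-D)/D$. We work with this process directly and do not use the Ising
model.

Throughout, $T$ is either of these two functions. Both are smooth, odd and
strictly concave on $[0,\infty)$, and they satisfy
\begin{equation}\label{eq:T}
|T|<1,\qquad 0<T'\leq T'(0)=1,\qquad |T''(h)|\leq2|h|\,T'(h).
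\end{equation}
The noise density $T'/2$ is concave on $[-\beta_1,\beta_1]$ and strictly convex on
either side of this interval, where
\[
\beta_1=\sqrt{2/\pi}\approx0.80\ \text{ (Gaussian)},\qquad
\beta_1=\operatorname{artanh}(1/\sqrt3)\approx0.66\ \text{ ($\tanh$)}.
\]

Let $m(x)=\E\sigma_i$, which is an odd function of $x$. Let $\Delta_\lambda m(x)$
be half the change of $m$ when $x_\lambda$ is switched from $-1$ to $+1$.

For a path $\gamma=(p_0,\dots,p_n)$ from $p_0\in\Lambda$ to $p_n=i$, let
$|\gamma|=n$ and let $f_\gamma$ be the product of its weights. In the process
\emph{frozen along $\gamma$}, the values $\sigma_{p_0},\dots,\sigma_{p_n}$ are
replaced by independent uniform variables in $[-1,1]$, and all other vertices
behave as before. The fields $h_p\in[-\beta,\beta]$ are still given by
\eqref{eq:vote}. For this process we put
\[
W_\gamma(x)=\E\prod_{j=1}^{n}T'(h_{p_j})\in(0,1].
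\]

\begin{lemma}[Path Formula]\label{lem:path}
With the sum over all paths from $\lambda$ to $i$,
\[
\Delta_\lambda m(x)=\sum_\gamma\beta^{|\gamma|}f_\gamma W_\gamma(x).
\]
\end{lemma}
\begin{proof}
Order the vertices compatibly with the edges, starting with $\Lambda$ and with
$\lambda$ last in $\Lambda$. For $v\geq\lambda$, fix values $y$ in $[-1,1]$ at all
vertices before $v$ and the value $u\in[-1,1]$ at $v$, and let the later vertices
vote. Let $\Delta_v(y)$ be half the change of $\E\sigma_i$ between $u=-1$ and
$u=1$. Then $\Delta_i=1$. For $v\neq i$ we have
\[
\E\sigma_i=\sum_{(\sigma_p)_{p>v}}\sigma_i\prod_{p>v}\frac{1+\sigma_pT(h_p)}{2},
\]
and $\Delta_v(y)$ is the mean over $u\in[-1,1]$ of the $u$-derivative of this
expression. The factor of $p\in\suc(v)$ has derivative
$\beta f_{vp}T'(h_p)\sigma_p/2$, and the other factors do not depend on $u$.
Summing over $\sigma_p$ and the later votes gives
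\[
\Delta_v(y)=\sum_{p\in\suc(v)}\beta f_{vp}\,
\E\big[T'(h_p)\,\Delta_p\big((\sigma_q)_{q<p}\big)\big],
\]
where $\sigma_v$ is uniform and the vertices between $v$ and $p$ vote. Iterating
from $v=\lambda$ proves the claim.
\end{proof}

In particular $m$ is strictly increasing and $M:=m(\one)>0$. The $f_\gamma$ of all
paths add up to $1$, so switching the commands one by one shows
$M\leq\beta^{d(i)}$ for $\beta<1$.

\subsection{Payoff And Control}

\begin{definition}[Control]
For $K\subseteq\Lambda$, let $x^K$ be $+1$ on $K$ and $-1$ elsewhere. The
\emph{control} of $K$ is the coalition function of \cite[section 2.2]{KL},
\[
z(K)=\frac{m(x^K)+M}{2M}.
\]
The \emph{payoff share} of $K$ is $\phi(K)=\sum_{\lambda\in K}\phi_\lambda$, where
$\phi$ is the Shapley value of $z$. For a class $\CC$ of hierarchies, fixed
$\beta$ and $s>0$, the \emph{worst-case control} is
\[
\zeta_\CC(s)=\sup\{z(K)\ :\ \HH\in\CC,\ K\subseteq\Lambda,\ \phi(K)\leq s\}.
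\]
\end{definition}

The function $z$ is a \emph{normalized monotone constant-sum game}: it is
increasing, $z(\emptyset)=0$ and $z(K)+z(\Lambda\setminus K)=1$. Its marginal
contributions are the numbers $\Delta_\lambda m(x)/M$. Owen's formula \cite{Owen}
for the Shapley value therefore reads
\begin{equation}\label{eq:owen}
M\phi_\lambda=\int_0^1\E\,\Delta_\lambda m(X^t)\,dt,
\end{equation}
where the coordinates of $X^t$ are independent and equal $+1$ with probability
$t$.

\begin{example}[Two Deciding Players]\label{ex:two}
If $|\Lambda|=2$, the constant-sum property gives $z=\phi$. If both players are
joined directly to $i$, with weights $f$ and $1-f$, the control of the first runs
through $(0,1)$ as $f$ does. This hierarchy is a layered tree. Hence
$\zeta_\CC(s)\geq s$ for $s\leq1$ in all classes considered below.
\end{example}

\section{Bounded Span And Weak Coupling Tie Control To Payoff}\label{sec:span}

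In this section $\beta<1$. We want to compare $W_\gamma(x)$ with $W_\gamma(x')$.
These expectations can be exponentially small and carried by rare voting records,
so it is not enough that the commands are forgotten with high probability. We
show that they are forgotten given \emph{any} voting record.

\begin{lemma}\label{lem:chord}
For $-1<h<h'\leq1$ we have
$\ \dfrac{T(h')-T(h)}{1-T(h)}\leq\dfrac{h'-h}{1-h}$.
\end{lemma}
\begin{proof}
Let $g$ be affine with $g(h)=T(h)$ and $g(1)=1$. The claim is that $T\leq g$ on
$[h,1]$. If $h\geq0$, then $T(h)\leq h$, so $g$ has slope at least $1\geq T'$. If
$h<0$, then $T(h)\geq h$, so $g(u)\geq u$ on $[h,1]$. This gives $g\geq T$ on
$[0,1]$, and then on $[h,0]$ because $T$ is convex there.
\end{proof}

\begin{lemma}[Conditional Contraction]\label{lem:cond}
Let $\sigma,\sigma'$ be the processes frozen along $\gamma$ with commands $x,x'$,
using the same $\theta_p$ and the same values on $\gamma$. Put
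$\kappa=2\beta/(1+\beta)<1$. Then for every vertex $p$, conditionally on the whole
configuration $\sigma$,
\[
P(\sigma'_p\neq\sigma_p\mid\sigma)\leq\kappa^{d(p)}.
\]
\end{lemma}
\begin{proof}
This is clear on $\Lambda$ and on $\gamma$. For the other vertices we use
induction along the edges, and by symmetry we assume $\sigma_p=-1$.

Conditioning on $\sigma$ restricts each $\theta_q$ to an interval determined by
$\sigma$, so these variables remain independent. In particular $\theta_p$ is
uniform on $(T(h_p),1]$ and independent of $h'_p$, which involves only earlier
vertices. By lemma \ref{lem:chord},
\[
P(\sigma'_p\neq\sigma_p\mid\sigma)
=\frac{\E\big[(T(h'_p)-T(h_p))_+\mid\sigma\big]}{1-T(h_p)}
\leq\frac{\E\big[(h'_p-h_p)_+\mid\sigma\big]}{1-h_p}.
\]
We have $(h'_p-h_p)_+\leq\beta\sum_vf_{vp}(1-\sigma_v)1_{\{\sigma'_v\neq\sigma_v\}}$
and $\beta\sum_vf_{vp}(1-\sigma_v)=\beta-h_p$. Every predecessor has
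$d(v)\geq d(p)-1$, so the probability is at most
\[
\kappa^{d(p)-1}\,\frac{\beta-h_p}{1-h_p}.
\]
The fraction decreases in $h_p$, and it equals $\kappa$ at $h_p=-\beta$.
\end{proof}

\begin{theorem}[Harnack Inequality]\label{thm:span}
Let $\beta<1$, let $\HH$ have span at most $r$, and put
$H=\exp\big(8r\beta^2/(1-\beta)\big)$. Then
\[
\Delta_\lambda m(x)\leq H\,\Delta_\lambda m(x')
\qquad\text{for all }\lambda\in\Lambda\text{ and }x,x'\in\{\pm1\}^\Lambda.
\]
Consequently $H^{-1}\phi(K)\leq z(K)\leq H\phi(K)$ for every coalition, and the
class of these hierarchies has $s\leq\zeta(s)\leq Hs$ for $s\leq1$.
\end{theorem}
\begin{proof}
Fix $\gamma=(p_0,\dots,p_n)$ and couple as in lemma \ref{lem:cond}. Let $\E^*$ be
the expectation with density $\prod_jT'(h_{p_j})/W_\gamma(x)$. This density is a
function of $\sigma$, so it does not change the conditional law given $\sigma$.
Since $d(p_j)\geq\ell(p_j)/r\geq j/r$, lemma \ref{lem:cond} gives
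\[
\E^*|h'_{p_j}-h_{p_j}|\leq2\beta\,\kappa^{\lceil j/r\rceil-1}.
\]
By \eqref{eq:T}, the function $\log T'$ is $2\beta$-Lipschitz on $[-\beta,\beta]$.
We apply Jensen's inequality and sum the errors along the path, as in a bounded
distortion estimate:
\[
\frac{W_\gamma(x')}{W_\gamma(x)}
=\E^*\prod_{j=1}^n\frac{T'(h'_{p_j})}{T'(h_{p_j})}
\geq\exp\Big(-\frac{4\beta^2r}{1-\kappa}\Big)\geq\frac1H.
\]
Lemma \ref{lem:path} now gives the first claim. By \eqref{eq:owen}, every marginal
contribution of $\lambda$ lies between $\phi_\lambda/H$ and $H\phi_\lambda$. Adding
the members of $K$ one by one gives the bounds on $z(K)$.
\end{proof}

\begin{remark}
The Banzhaf value is the uniform average of the marginal contributions. Under the
assumptions of theorem \ref{thm:span} it is therefore within the factor $H$ of the
Shapley value, for every player.
\end{remark}

\section{Trees Have A Second Critical Coupling}\label{sec:tree}

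In this section $\beta<1$ and $\HH$ is a tree. A deciding player may now be
attached to every vertex of a long path, so the errors above are no longer
summable. We show that they are summable on average over the paths that carry the
influence.

\subsection{Transmission Along The Edges}

For $x\in[-1,1]^\Lambda$ let the commands be independent with means $x_\lambda$,
and put $m_p(x)=\E\sigma_p$. These functions are multilinear, odd and increasing.
The predecessors of a vertex are independent, so
\[
m_p=\Psi_p\big((m_v)_{v\in\pre(p)}\big),\qquad
\Psi_p(y)=\E\,T\Big(\beta\sum_vf_{vp}\sigma_v\Big),
\]
where the $\sigma_v$ are independent signs with means $y_v$. With $U$ uniform in
$[-1,1]$, the \emph{transmission} of the edge $vp$ is
\begin{equation}\label{eq:a}
a_{vp}(y)=\partial_v\Psi_p(y)
=\beta f_{vp}\,\E\,T'\Big(\beta f_{vp}U+\beta\sum_{u\neq v}f_{up}\sigma_u\Big).
\end{equation}
It is even in $y$, does not depend on $y_v$, and lies between
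$\beta f_{vp}T'(\beta)$ and $\beta f_{vp}$. By the chain rule,
$\partial_\lambda m_i(x)$ is the product of the transmissions from $\lambda$ to
$i$. At $x=0$ this is the familiar product rule for Banzhaf power, compare
\cite{RGG}. The integrand in \eqref{eq:owen} is
$\partial_\lambda m_i((2t-1)\one)$.

\begin{lemma}\label{lem:a}
Put $R=2/T'(\beta)^2$.
\begin{enumerate}
\item[(a)] For $y\leq y'$ we have
$|\log a_{vp}(y')-\log a_{vp}(y)|\leq R\,(\Psi_p(y')-\Psi_p(y))$.
\item[(b)] If $\beta\leq\beta_1$, then $a_{vp}(y)\geq a_{vp}(y')$ for
$0\leq y\leq y'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $u\neq v$ we have $\partial_ua_{vp}=\beta^2f_{up}f_{vp}\,\E\,T''(Y)$, where
$Y\in[-\beta,\beta]$ is the field with both $\sigma_u$ and $\sigma_v$ replaced by
independent uniform variables. Since $|T''(Y)|\leq2$, we get
$|\partial_u\log a_{vp}|\leq R\,\partial_u\Psi_p$. Integrating from $y$ to $y'$
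gives (a).

In (b), the function $T''$ is odd and decreasing on $[-\beta,\beta]$. The variable
$Y$ is symmetric at $y=0$ and stochastically increasing in $y$. Hence
$\E\,T''(Y)\leq0$ for $y\geq0$.
\end{proof}

For numbers $b_{vp}$ on the edges, we write $b(\lambda,p)$ for their product along
the path from $\lambda$ to $p$, and $b(\lambda,p)=0$ if there is no such path.

\begin{lemma}[Backward Walk]\label{lem:walk}
Let $b_{vq}>0$ and $\rho_v\in[0,1]$ satisfy $\sum_vb_{vq}\leq\beta$ and
$\rho_q=\sum_vb_{vq}\rho_v$ for all $q\notin\Lambda$. Start a walk at a vertex $p$
with $\rho_p>0$, and let it step from $q$ to $v\in\pre(q)$ with probability
$b_{vq}\rho_v/\rho_q$ until it reaches $\Lambda$. It ends at $\lambda$ with
probability $\rho_\lambda b(\lambda,p)/\rho_p$. The sum $S$ of $\rho_q$ over the
visited vertices $q\notin\Lambda$ satisfies
\[
\E S\leq B:=\frac{\beta}{1-\beta},\qquad \E\,e^{S/(2B)}\leq2.
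\]
\end{lemma}
\begin{proof}
The law of the endpoint follows by telescoping. By the Cauchy--Schwarz inequality,
the expected value of $\rho$ after a step from $q$ is
\[
\frac1{\rho_q}\sum_vb_{vq}\rho_v^2\ \geq\ \frac{\rho_q}{\beta}
\ =\ \rho_q+\frac{\rho_q}{B}.
\]
The total increase of $\rho$ along the walk is at most $1$, so $\E S\leq B$ from
every starting point. The rest is Khas'minskii's argument \cite{Kh}: bound $S^k$
by $k!$ times the sum over weakly increasing $k$-tuples of times, and use the
Markov property $k$ times. This gives $\E S^k\leq k!\,B^k$, and we sum the
exponential series.
\end{proof}

\subsection{The Two Weakly Coupled Phases}

\begin{theorem}\label{thm:tree}
For the class of trees and $0<s\leq1$ we have, up to factors depending only on
$\beta$,
\[
\zeta(s)\asymp\begin{cases}s&\text{if }0<\beta\leq\beta_1,\\
s\log(e/s)&\text{if }\beta_1<\beta<1.\end{cases}
\]
\end{theorem}
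\begin{proof}
Let $a^0_{vp}$ be the transmissions at $x=-\one$. Put
\[
w_\lambda=a^0(\lambda,i),\qquad w(K)=\sum_{\lambda\in K}w_\lambda,\qquad
I_p=\sum_\lambda a^0(\lambda,p)\in(0,1].
\]

\textbf{Step 1: Control is at most a constant times $w/M$.}
Fix $x\in[-1,1]^\Lambda$ and put $\rho_p=(m_p(x)-m_p(-\one))/2\in[0,1]$. Let
$b_{vp}$ be the mean of $a_{vp}$ over the segment from $(m_u(-\one))_u$ to
$(m_u(x))_u$. Then $\rho_p=\sum_vb_{vp}\rho_v$, and
$a^0_{vp}\geq b_{vp}e^{-2R\rho_p}$ by lemma \ref{lem:a}(a). Put $A=e^{2RB}$. If
$\rho_p>0$, lemma \ref{lem:walk} and Jensen's inequality give
\begin{equation}\label{eq:sub}
\sum_\lambda\rho_\lambda\,a^0(\lambda,p)\ \geq\ \rho_p\,\E\,e^{-2RS}
\ \geq\ \frac{\rho_p}{A}.
\end{equation}
The outer inequality also holds if $\rho_p=0$. For $x=x^K$ and $p=i$ it says
\begin{equation}\label{eq:zw}
Mz(K)\leq A\,w(K).
\end{equation}

\textbf{Step 2: The case $\beta\leq\beta_1$.}
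For $0\leq u\leq1$ we have $0\leq m_v(u\one)\leq m_v(\one)$. By lemma
\ref{lem:a}(b) and evenness, every transmission at $x=\pm u\one$ is at least its
value at $-\one$. So \eqref{eq:owen} gives $M\phi_\lambda\geq w_\lambda$, and
\eqref{eq:zw} gives $z(K)\leq A\phi(K)$. Example \ref{ex:two} is the matching lower
bound.\\

\textbf{Step 3: The upper bound for all $\beta<1$.}
Take $x=(2t-1)\one$, so that $\rho_\lambda=t$. Then \eqref{eq:sub} says
$\rho_p\leq AtI_p$, and lemma \ref{lem:a}(a) gives
\[
\partial_\lambda m_i(x)\geq w_\lambda\,e^{-2RAtS_\lambda},
\]
where $S_\lambda$ is the sum of $I_p$ over the vertices $p\neq\lambda$ of the path
from $\lambda$ to $i$.

Apply lemma \ref{lem:walk} to the numbers $a^0_{vp}$ and $I_p$, starting at $i$.
The walk ends at $\lambda$ with probability $w_\lambda/w(\Lambda)$, and then
$S=S_\lambda$. Let $K\neq\emptyset$ and $q=w(K)/w(\Lambda)$. Given that the walk
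ends in $K$, the mean of $e^{S/(2B)}$ is at most $2/q$, so the mean of $S$ is at
most $2B\log(2/q)$. We use \eqref{eq:owen}, Jensen's inequality and
$\int_0^1e^{-ut}dt\geq1/(1+u)$ to obtain
\[
M\phi(K)\geq w(K)\int_0^1e^{-4RABt\log(2/q)}\,dt
\geq\frac{w(K)}{A'\log(e/q)},\qquad A'=1+4RAB.
\]
For $K=\Lambda$ this says $w(\Lambda)\leq A'M$. Together with \eqref{eq:zw} we get
$q\geq z(K)/(AA')$, and hence
\[
z(K)\leq AA'\,\phi(K)\,\log\frac{eAA'}{z(K)}.
\]
Either $z(K)\leq\phi(K)$, or we may replace $z(K)$ by $\phi(K)$ in the logarithm.
As $s\log(e/s)$ increases on $(0,1]$, the upper bound follows.\\

\textbf{Step 4: The lower bound for $\beta_1<\beta<1$.}
Choose $\varepsilon>0$ with $\beta(1-6\varepsilon)>\beta_1$. Take a path
$\lambda=p_0,p_1,\dots,p_k=i$ with weights $\varepsilon$. Give each $p_j$ with
$j\geq1$ three further predecessors of its own:
\begin{itemize}
\item two deciding players, each with weight $\varepsilon$;
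\item with weight $1-3\varepsilon$, the end of a chain of $n$ edges that starts at
another new deciding player.
\end{itemize}
If all commands have mean $u$, the end of the chain has mean $\eta u$ with
$\eta=T(\beta)^n$. By \eqref{eq:a}, all edges of the path then have the same
transmission. It is an even polynomial in $u$ of degree at most $3$, so it has the
form $\alpha_0+\alpha_2u^2$. At $\eta=0$ we would have
\[
\alpha_2=\frac{\beta\varepsilon}{4}\,
\E\big[T'(Y+2\beta\varepsilon)+T'(Y-2\beta\varepsilon)-2T'(Y)\big],\qquad
Y=\beta\varepsilon U+\beta(1-3\varepsilon)\xi,
\]
with a fair sign $\xi$. Since $|Y|-2\beta\varepsilon>\beta_1$, strict convexity
makes this positive. By continuity in $\eta$ we can fix $n$ with $\alpha_2>0$.

Put $\alpha=\alpha_0+\alpha_2\in(0,1)$ and $c=\alpha_2/\alpha$. Then
$\alpha_0+\alpha_2u^2\leq\alpha e^{-c(1-u)}$ on $[0,1]$, so
\[
Mz(\{\lambda\})=\alpha^k,\qquad
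M\phi_\lambda=\int_0^1(\alpha_0+\alpha_2u^2)^k\,du\leq\frac{\alpha^k}{ck}.
\]
A deciding player is joined directly to $i$, so
$\beta\varepsilon T'(\beta)\leq M\leq1$. Hence, with $C$ independent of $k$,
\[
\phi_\lambda\leq s_k:=C\alpha^k/k,\qquad z(\{\lambda\})\geq ks_k/C.
\]
For small $s$ choose $k\geq2$ with $s_k\leq s<s_{k-1}$. Then $s_k\geq\alpha s/2$,
and $k$ is at least a constant times $\log(e/s)$. This proves the lower bound for
small $s$, and example \ref{ex:two} covers the other values.
\end{proof}

\begin{remark}\label{rem:general}
For general acyclic graphs, $\zeta(s)$ is at least of order $s\log(e/s)$ at every
$\beta\in(0,1)$. Let $p_j$ have three predecessors of weight $1/3$: the vertex
$p_{j-1}$, a deciding player of its own, and a vertex $v$ common to all $j$, whose
only predecessor is another deciding player. Given the last two inputs, the edge
$p_{j-1}p_j$ transmits $\alpha=T(\beta/3)$ if they differ, and
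$\alpha'=(T(\beta)-T(\beta/3))/2<\alpha$ if they agree. Conditioning on $\sigma_v$
gives
\[
Mz(\{p_0\})\geq\frac{1-T(\beta)}{2}\,\alpha^k,\qquad
M\phi_{p_0}\leq2\int_0^1\big(t\alpha'+(1-t)\alpha\big)^k\,dt=O(\alpha^k/k),
\]
and we conclude as in step 4. In particular, the constant in theorem
\ref{thm:span} has to depend on the span.
\end{remark}

\section{Strong Coupling Separates Control From Payoff}\label{sec:strong}

In this section $\beta\geq1$ and $\tau(y)=T(\beta y)$. We combine von Neumann's
restoration of signals \cite{vN} with the iterated majority of three, a standard
example of control by small coalitions \cite{BL}. At $\beta=1$ the restoring
stages drive every signal to zero. The construction still works, because $z$
depends only on ratios.

\begin{lemma}\label{lem:ratio}
For $u,v\in(0,1]$ the iterates satisfy $\tau^n(u)/\tau^n(v)\to1$.
\end{lemma}
\begin{proof}
For $\beta>1$ both sequences converge to the unique positive fixed point of the
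concave map $\tau$. For $\beta=1$ they decrease to $0$, so
$\tau^{n+1}(v)/\tau^n(v)\to T'(0)=1$. If $u\leq v$, choose $l$ with
$\tau^l(v)\leq u$. Then $\tau^{n+l}(v)\leq\tau^n(u)\leq\tau^n(v)$.
\end{proof}

An \emph{ideal tree} is a weighted tree evaluated without randomness, by the rule
$y_p=\tau(\sum_vf_{vp}y_v)$. Its \emph{$N$-fold blow-up} is defined recursively:
replace each edge $vp$ by $N$ edges of weight $f_{vp}/N$, each coming from its own
copy of the blown-up subtree of $v$. Suppose the leaves carry signs, and every
copy of a leaf commands the sign of that leaf. Then the field at a copy of $p$ has
variance at most $\beta^2/N$. By induction along the edges, the mean vote of this
copy tends to $y_p$ as $N\to\infty$.

\begin{lemma}\label{lem:maj}
Let $V\subset(0,1]$ be finite with $\max V<2\min V$, and let $k\geq1$ and
$0<\varepsilon<1$. Take the complete ternary tree of height $k$ with weights
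$1/3$. One can insert a chain after each inner vertex, including the root and with
length depending only on the height, such that the following holds for some
$\mu>0$. For all leaf values in $\pm V$, the output of the ideal tree has absolute
value in $[\mu,(1+\varepsilon)\mu]$, and its sign is the iterated majority of the
signs of the leaves.
\end{lemma}
\begin{proof}
The mean of three numbers in $\pm V$ is nonzero and has the sign of their
majority. So only finitely many absolute values occur at height $1$, and they are
positive. By lemma \ref{lem:ratio}, a long enough chain brings them within a
factor $1+\varepsilon<2$ of each other, and it preserves signs. Repeat this at
every height.
\end{proof}

\begin{theorem}\label{thm:strong}
Let $\beta\geq1$.
\begin{enumerate}
\item[(a)] For the class of layered trees, and hence for every larger class,
$\zeta(s)=1$ for all $s>0$.
\item[(b)] For each finite set $\Lambda$, the closure of the set of coalition
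functions of layered hierarchies is the set of all normalized monotone
constant-sum games on $\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Blow up the tree of lemma \ref{lem:maj} for $V=\{1\}$. The result is a layered
tree whose automorphisms act transitively on the leaves, so all deciding players
have the same Shapley value. Choosing two of the three branches at every stage of
the ternary tree gives $2^k$ leaves that determine the iterated majority. Let $K$
consist of their copies. Then $\phi(K)=(2/3)^k$, while $z(K)\geq1-\varepsilon$ for
large $N$.\\

(b) These games form a closed set that contains all coalition functions.
Conversely, let $z^*$ be such a game and put $g(x^K)=2z^*(K)-1$. Then $g$ is odd
and increasing, and $g(\one)=1$. For $\xi\in\{\pm1\}^J$ define
\[
F(x,\xi)=\sgn\Big(g(x)+u\sum_{j=1}^J2^{-j}\xi_j\Big),
\]
where $u>0$ avoids the finitely many values that produce a tie. For independent
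fair signs $\xi_j$, the sum tends in law to the uniform distribution on $[-1,1]$.
So we can fix $J$ large and $u$ near $1$ with $|\E F(x,\xi)-g(x)|<\varepsilon$ for
all $x$.

To produce the signs $\xi_j$, attach $J$ separate chains of $l$ edges to one
deciding player, and call their ends $c_j$. Given $x$, the votes $\sigma_{c_j}$ are
independent, with means of absolute value $T(\beta)^l$. Fix $l$ so large that the
last inequality still holds for $\xi_j=\sigma_{c_j}$.

By a theorem of Post \cite{Post}, every odd increasing Boolean function is a
formula in the majority of three, without constants or negations. This applies to
$F$. Using $\Maj(a,a,b)=a$, we may assume that every variable occurs and that the
formula is a complete ternary tree. Put a chain of $l+n$ edges before each leaf
labelled $x_\lambda$, and a chain of $n$ edges before each leaf labelled $\xi_j$.
In the ideal tree these leaves then have absolute values in
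$V=\{\tau^{l+n}(1),\tau^n(1)\}$. For large $n$, lemma \ref{lem:ratio} allows us to
apply lemma \ref{lem:maj} to this set.

Blow up the resulting ideal tree. Identify all its sources labelled $x_\lambda$
with the player $\lambda$ and all those labelled $\xi_j$ with $c_j$, adding the
weights of parallel edges. This hierarchy is layered. Conditioning on the votes
$\sigma_{c_j}$ shows that $|m(x)/\mu-g(x)|\leq3\varepsilon$ for all $x$, once $N$ is
large. In particular $|M/\mu-1|\leq3\varepsilon$, so $z\to z^*$ as
$\varepsilon\to0$.
\end{proof}

\section{Solution Of The Prisoner's Dilemma With Many Deciding Players}
\label{sec:pd}

Now let there be two executive players $1,2$, who play the prisoner's dilemma of
\cite[section 4.3]{KL}. With $+1$ for cooperation and $-1$ for defection, its
payoffs for the moves $s_1,s_2$ are
\[
u_1=2s_2-s_1,\qquad u_2=2s_1-s_2.
\]
In the hierarchical game $\Gamma$, each deciding player chooses one command
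$x^{(i)}_\lambda$ for each executive player $i$, and the two moves are voted on
separately. The ancestors of $i$ form a hierarchy $\HH_i$ with its own $m^{(i)}$,
$M_i$, $z_i$ and $\phi^{(i)}$, where $\phi^{(i)}_\lambda=0$ outside $\HH_i$. The
payoff of $\lambda$ is $\nu_\lambda=\sum_i\phi^{(i)}_\lambda\,\E u_i$.

\begin{definition}[Relative Loss]
The total payoff $\nu=\sum_\lambda\nu_\lambda=\E(s_1+s_2)$ lies between $-\nu^*$ and
$\nu^*=M_1+M_2$. The \emph{relative loss} of a strategy profile is
$(\nu^*-\nu)/(2\nu^*)$. It is $0$ if everybody commands cooperation and $1$ if
everybody commands defection. Let $\Loss_\CC(\delta)$ be its supremum over all pure
or mixed Nash equilibria of all games with $\HH_1,\HH_2\in\CC$ and
\[
\frac12\sum_\lambda\big|\phi^{(1)}_\lambda-\phi^{(2)}_\lambda\big|\leq\delta.
\]
\end{definition}

As with $z$, the loss is measured against what the deciding players can achieve at
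all. For $\beta<1$ and deep hierarchies, $\nu^*$ itself is small.

\begin{theorem}\label{thm:pd}
For every class $\CC$, every $\beta>0$ and $0<\delta\leq1/2$,
\[
\zeta_\CC(\delta)\leq\Loss_\CC(\delta)\leq\zeta_\CC(2\delta).
\]
In particular, with constants depending only on $\beta$ and the bound on the span:
\begin{enumerate}
\item $\Loss(\delta)\asymp\delta$ for bounded span and $\beta<1$, and for trees and
$\beta\leq\beta_1$.
\item $\Loss(\delta)\asymp\delta\log(1/\delta)$ for trees and $\beta_1<\beta<1$.
\item $\Loss(\delta)=1$ for $\beta\geq1$, already for layered trees.
\end{enumerate}
\end{theorem}
\begin{proof}
Writing $j$ for the opponent of $i$, we have
\[
\nu_\lambda=\sum_{i=1,2}\big(2\phi^{(j)}_\lambda-\phi^{(i)}_\lambda\big)\,
m^{(i)}(x^{(i)}).
\]
Let $K_i$ be the set of deciding players of $\HH_i$ with
$\phi^{(i)}_\lambda\geq2\phi^{(j)}_\lambda$. Then
\[
\phi^{(i)}(K_i)\leq2\big(\phi^{(i)}(K_i)-\phi^{(j)}(K_i)\big)\leq2\delta.
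\]
Since $m^{(i)}$ is strictly increasing, in any equilibrium all other deciding
players of $\HH_i$ command $i$ to cooperate. Hence
$\E s_i\geq M_i(1-2z_i(K_i))$, which gives the upper bound.

For the lower bound take $\HH\in\CC$ and $K$ with $\phi(K)\leq\delta$. Glue two
copies of $\HH$ along the deciding players outside $K$. The two Shapley values then
have distance $\phi(K)$. It is dominant for the common players to command
cooperation to both executive players, and for each copy of $K$ to command
defection to its own. This equilibrium has relative loss $z(K)$.

The three cases now follow from theorems \ref{thm:span}, \ref{thm:tree} and
\ref{thm:strong}.
\end{proof}

\begin{example}[Stock Market]
For the Gaussian free float the two transitions lie at
\[
D_1=\frac{1}{1+\sigma_{\mathcal N}},\qquad
D_c=\frac{1}{1+\sigma_{\mathcal N}\sqrt{\pi/2}}.
\]
Consider two companies, each owned through a tree, whose profits go to the same
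shareholders up to a fraction $\delta$. For $D\geq D_1$ the worst relative loss is
of order $\delta$, and for $D_c<D<D_1$ it is of order $\delta\log(1/\delta)$. For
$D\leq D_c$ almost the entire gain from cooperation can be lost, however small
$\delta>0$ is.
\end{example}

\section{Open Questions}

\begin{question}
Is $\zeta(s)\asymp s\log(e/s)$ for the class of all acyclic hierarchies and every
$\beta<1$? Remark \ref{rem:general} gives the lower bound. We have not proved that
$\zeta(s)\to0$ in this class. Lemma \ref{lem:cond} applies to it, but our use of
the backward walk needs independent predecessors.
\end{question}

\begin{question}
How do the optimal constants diverge as $\beta\uparrow1$? Our bounds are
exponential in $1/(1-\beta)$. At $\beta=1$, how small can the payoff share of a
coalition with control $1/2$ be in a layered hierarchy of given depth?
\end{question}

\begin{question}
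For graphs with directed cycles, \cite{KL} defines the conditional influences by
means of a partition function. Is control still bounded in terms of the payoff
share when the coupling is weak?
\end{question}

\begin{thebibliography}{99}

\bibitem{BL} M. Ben-Or, N. Linial: Collective coin flipping. In: Randomness and
Computation, Academic Press (1990), 91--115.

\bibitem{CL} Y. Crama, L. Leruth: Control and voting power in corporate networks:
concepts and computational aspects. European J. Oper. Res. 178 (2007), 879--893.

\bibitem{ES} W. Evans, L. Schulman: On the maximum tolerable noise of $k$-input
gates for reliable computation by formulas. IEEE Trans. Inform. Theory 49 (2003),
3094--3098.

\bibitem{GO} G. Gambarelli, G. Owen: Indirect control of corporations. Internat.
J. Game Theory 23 (1994), 287--302.

\bibitem{HL} R. Hansen, J. Lott: Externalities and corporate objectives in a world
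with diversified shareholder/consumers. J. Financ. Quant. Anal. 31 (1996), 43--68.

\bibitem{KaLi} G. Kalai, N. Lifshitz: On Shapley values and threshold intervals.
arXiv:2502.05990.

\bibitem{Kh} R. Khas'minskii: On positive solutions of the equation
$\mathfrak{A}u+Vu=0$. Theory Probab. Appl. 4 (1959), 309--318.

\bibitem{KL} E. Kraus, S. Lentner: Nash equilibria and partition functions of
games with many dependent players. arXiv:1504.03965.

\bibitem{MMP} A. Makur, E. Mossel, Y. Polyanskiy: Broadcasting on random directed
acyclic graphs. arXiv:1811.03946.

\bibitem{vN} J. von Neumann: Probabilistic logics and the synthesis of reliable
organisms from unreliable components. In: Automata Studies, Princeton University
Press (1956), 43--98.

\bibitem{Owen} G. Owen: Multilinear extensions of games. Management Science 18
(1972), P64--P79.

\bibitem{Post} E. Post: The Two-Valued Iterative Systems of Mathematical Logic.
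Princeton University Press (1941).

\bibitem{RGG} J. Randolph, D. Goktas, A. Greenwald: Banzhaf power in hierarchical
voting games. arXiv:2501.06871.

\bibitem{Shapley} L. Shapley: A value for $n$-person games. In: Contributions to
the Theory of Games II, Princeton University Press (1953), 307--317.

\bibitem{Stach} I. Stach, J. Mercik, C. Bertini, B. G{\l}adysz, J. Staudacher:
Aggregated power indices for measuring indirect control in complex corporate
networks with float shareholders. Entropy 25 (2023), 429.

\bibitem{V} L. Vaserstein: Markov processes over denumerable products of spaces,
describing large systems of automata. Problemy Peredachi Informatsii 5 (1969),
no.~3, 64--72.

\end{thebibliography}

\end{document}
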